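# A Strongly Polynomial Real-Number Algorithm for Local $\ell_2$-$\ell_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study level-bounded least squares problems with the non-Lipschitz penalty $\sum_i\lambda_i|d_i^Tx-e_i|^p$, $0<p<1$. The main example is the unconstrained $\ell_2$-$\ell_p$ problem. We give a deterministic algorithm that, from any starting point, locates a strict local minimizer whose value does not exceed the starting value. For fixed $p$, the number of operations is bounded by a polynomial in the dimensions alone. The bound involves neither the data, nor the starting point, nor a tolerance, and no nondegeneracy is assumed. The operations counted are exact real arithmetic, comparisons, square and cube roots, and $p$th powers. The penalized components of the output have exactly the zeros and signs of those of the minimizer, and $O(\log\log(1/\delta))$ further Newton steps compute each of them to relative accuracy $\delta$.

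**Keywords** non-Lipschitz optimization · regularized least squares · local minimizers · strongly polynomial algorithms · Newton's method

## 1 Introduction

Our subject is the regularized least squares problem

$$\min_{x\in R^n}\ f(x):=\|Ax-b\|_2^2+\sum_{i=1}^m\lambda_i|t_i(x)|^p,\qquad t_i(x)=d_i^Tx-e_i, \tag{1}$$

where $A\in R^{m_1\times n}$, $\lambda_i>0$ and $0<p<1$. We assume throughout that

$$Ax=0\ \text{ and }\ d_1^Tx=\dots=d_m^Tx=0\quad\text{only for }x=0, \tag{2}$$

which is equivalent to level-boundedness of $f$. Difference operators $d_i$ give models for image restoration. Coordinate vectors give the $\ell_2$-$\ell_p$ problem of variable selection and signal reconstruction,

$$\min_{x\in R^n}\ \|Ax-b\|_2^2+\lambda\|x\|_p^p, \tag{3}$$

for which (2) always holds.

Global minimization of (3) is strongly NP-hard [8]. Finding an arbitrary local minimizer is trivial, since $0$ is one. The useful task lies in between: given $x^0$, find a local minimizer $x^*$ with $f(x^*)\le f(x^0)$. The sparsity estimates in [8,11] concern local minimizers in such level sets.

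Chen [7] presents smoothing methods as a route to local minimizers or stationary points. For (3), the guarantee reported there is that the smoothing SQP algorithm reaches an $\epsilon$ affine-scaled stationary point in $O(\epsilon^{-2})$ steps; see [3]. Later bounds are $O(\epsilon^{-3/2})$ for an interior point method [4] and $O(\epsilon^{-(r+1)/r})$ evaluations for Taylor models of odd order $r$ [10]. Asymptotic linear convergence to a local minimizer is studied in [13]. The constants in all these results depend on the data. Moreover, no tolerance fixed in advance can identify the selected variables.

**Example 1** Let $f(x)=(x-3+\tau)^2+8|x|^{1/2}$ with a small $\tau>0$. Then $f'(1)=2\tau$ and $f''(1)=0$, so $x=1$ passes the first and second order tests with tolerance $2\tau$. Yet $f'\ge2\tau$ on $(0,\infty)$, and the only local minimizer is $0$.

We ask instead for the following output, a version of Smale's approximate zero [5]. Put

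$$I_x=\{i\mid t_i(x)=0\},\qquad V_x=\{v\mid d_i^Tv=0,\ i\in I_x\}.$$

**Definition 1** We call $\hat x$ a *Newton point* for $x^*$ if Newton's method for the restriction of $f$ to $\hat x+V_{\hat x}$, started at $\hat x^0=\hat x$, is well defined and, for all $l\ge0$ and all $i$,

$$|t_i(\hat x^l)-t_i(x^*)|\le2^{-2^l}|t_i(x^*)|,\qquad \|A(\hat x^l-x^*)\|_2\le4\cdot2^{-2^l}f(\hat x)^{1/2}. \tag{4}$$

Taking $l=0$ shows that $t_i(\hat x)$ and $t_i(x^*)$ have the same sign, zero included.

By an *operation* we mean an exact arithmetic operation or comparison of real numbers, or an evaluation of $t^{1/2}$, $t^{1/3}$ or $t^p$ for $t>0$. Let

$$N=n+m,\qquad \kappa=p(1-p)/64.$$

We prove that from any $x^0$, a Newton point for a strict local minimizer $x^*$ with $f(x^*)\le f(x^0)$ can be computed in

$$O\big(m_1n^2+N^5\log(N/\kappa)\big)$$

operations, with an absolute implied constant. For fixed $p$ the algorithm is therefore strongly polynomial in the real-number model. We make no claim about bit lengths. To our knowledge, no bound independent of the data was known, even for (3) with $p=1/2$.

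The algorithm has three parts.

(i) Search step: Find a point that gains a fraction of the whole decrease available in its component of the level set. The fraction depends only on $N$ and $p$.

(ii) Inner iteration: From that point take Newton-type steps, until a local minimizer is certified or one more $t_i$ is made zero.

(iii) Outer iteration: In the second case, repeat on the smaller subspace.

Part (i) is the main new ingredient, and it is what removes the data from the bound. It may jump over a ridge of $f$ and across the hyperplanes $t_i=0$.

Several ideas come from earlier work. The subspace $V_x$ is used in [7,9]. Hu, Li, Meng and Yang [13] used the sign of the fourth derivative of $|t|^p$ to show that local minimizers of (3) are nondegenerate. They also used concavity of the Hessian to show that each sign pattern contains at most one. Overestimation of $|t|^p$ by Taylor models of odd order underlies [10]. Turning a violation of convexity into progress is the theme of [6], and splitting variables at large gaps between their weights goes back to Vavasis and Ye [16]. For related problems, see [12] on the purely concave $\ell_p$ problem over a polyhedron, [1,17] on local minimizers of cubic polynomials, and [2] on the NP-hardness of locating a local minimizer of a quadratic program.

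Section 2 sets up one outer iteration. Section 3 analyzes the inner iteration, and section 4 the search step. In section 5 we combine them.

## 2 Reduction to a subspace

The following sufficient condition is standard; compare [9,13].

**Lemma 1** *Suppose that $V_x=\{0\}$, or that the restriction of $f$ to $x+V_x$ has zero gradient and positive definite Hessian at $x$. Then $x$ is a strict local minimizer of $f$ in $R^n$.*

*Proof* The function $f-\sum_{i\in I_x}\lambda_i|t_i|^p$ is Lipschitz near $x$, say with constant $L$. By homogeneity there is $\sigma>0$ with $\sum_{i\in I_x}\lambda_i|d_i^Tu|^p\ge\sigma\|u\|^p$ on $V_x^\perp$. For small $v\in V_x$ and $u\in V_x^\perp$, not both zero,

$$f(x+v+u)\ge f(x+v)+\sigma\|u\|^p-L\|u\|>f(x).\qquad\square$$

In the rest of this section and in sections 3–4, we fix $x$ with $k=\dim V_x\ge1$. Let the columns of $Z$ be a basis of $V_x$. Number the indices outside $I_x$ as $1,\dots,M$, so that the weights $w_i=\lambda_i|t_i(x)|^p$ satisfy $w_1\ge\dots\ge w_M>0$. With the linear forms $z_i(h)=d_i^TZh/t_i(x)$ on $R^k$, put

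$$F(h):=f(x+Zh)=\|A(x+Zh)-b\|_2^2+\sum_{i=1}^Mw_i|1+z_i(h)|^p,\qquad c:=F(0).$$

The hyperplanes $z_i=-1$ divide $R^k$ into open convex *cells*. An *exit* is a point $h$ on one of these hyperplanes with $F(h)<c$. For an exit $h$, the point $x^+=x+Zh$ satisfies

$$f(x^+)<f(x),\qquad I_{x^+}\supset I_x,\qquad \dim V_{x^+}<\dim V_x. \tag{5}$$

On a cell $P$, write $g(y)=\nabla F(y)$, $H(y)=\nabla^2F(y)$ and $T_y(u)=\nabla^3F(y)[u,u,u]$. The fourth derivative of $|t|^p$ is negative for $t\ne0$. Hence, for $y\in P$ and $y+su\in\mathrm{cl}\,P$,

$$F(y+su)\le F(y)+s\,g(y)^Tu+\frac{s^2}2u^TH(y)u+\frac{s^3}6T_y(u), \tag{6}$$

and

$$y\mapsto u^TH(y)u\ \text{ is concave on }P\text{ for every }u. \tag{7}$$

When we *follow* a segment or ray from a point of $P$, we stop at the first boundary point of $P$, if there is one. Since $F$ is level-bounded, a ray along which $F<c$ for as long as it remains in $\mathrm{cl}\,P$ always leads to an exit.

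We compute $A^TA$, $A^Tb$ and $b^Tb$ once. After that, forming $H(y)$ and attempting its Cholesky factorization takes $O(N^3)$ operations. If $H(y)$ is not positive definite, the attempt yields $u\ne0$ with $u^TH(y)u\le0$.

## 3 Newton steps in a cell

Let $P$ be any cell. For $y\in P$ define

$$\Delta(y)=c-F(y),\qquad \eta(y)=\begin{cases}g(y)^TH(y)^{-1}g(y)&\text{if }H(y)\succ0\\ +\infty&\text{otherwise.}\end{cases}$$

### 3.1 Decrease along lines

The next two lemmas show that $\eta$ predicts the available decrease, as it would for a convex quadratic, unless an exit can be found.

**Lemma 2** *Let $y\in P$ and $\mu=\min\{\Delta(y),\eta(y)\}>0$. In $O(N^3)$ operations we can find either an exit, or a point $y^+\in P$ such that $F\le F(y)$ on $[y,y^+]$ and $F(y^+)\le F(y)-\frac3{32}\mu$.*

*Proof* Write $g=g(y)$ and $H=H(y)$. If $H\succ0$, take $u=-H^{-1}g$. Otherwise take $u\ne0$ with $u^THu\le0$. In both cases $\mu\,u^THu\le(g^Tu)^2$.

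If $g^Tu=0$, choose the sign of $u$ so that $T_y(u)\le0$. By (6), the ray in direction $u$ leads to an exit.

Otherwise rescale $u$ so that $g^Tu=-a$, where $a=\mu/4$. Then $u^THu\le a/4$. If $T_y(u)\le3a$, we follow $[y,y+u]$, along which (6) gives

$$F(y+su)-F(y)\le a(-s+s^2/8+s^3/2)\le-3as/8.$$

We reach an exit or $y^+=y+u$. If $T_y(u)>3a$, we follow the opposite ray, along which

$$F(y-su)-F(y)\le a(s+s^2/8-s^3/2)\le a<\Delta(y).$$

This ray leads to an exit. $\square$

**Lemma 3** *Let $y,y'\in P$ with $F(y)<c$ and $F(y')<F(y)-\eta(y)$. Then the ray from $y'$ in direction $y'-y$ leads to an exit.*

*Proof* The hypothesis forces $H(y)\succ0$. Put $\phi(s)=F(y+s(y'-y))$. Then $\phi''(0)>0$ and $\phi'(0)^2\le\eta(y)\phi''(0)$. It suffices to show that $\phi(s)\le\phi(1)$ for $s\ge1$ while the line stays in $P$.

If this fails at some $s$, then $\phi$ attains its minimum over $[0,s]$ at an interior point $s_0$, and $\phi''(s_0)\ge0$. By (7), $\phi''(\xi)\ge(1-\xi/s_0)\phi''(0)$ on $[0,s_0]$. Integrating twice gives

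$$\phi(1)\ge\phi(s_0)\ge\phi(0)+\phi'(0)s_0+\tfrac13\phi''(0)s_0^2\ge\phi(0)-\tfrac34\eta(y),$$

a contradiction. $\square$

### 3.2 A termination test

**Lemma 4** *Let $y\in P$ with $\Delta(y)>0$ and $\eta(y)\le2^{-14}\Delta(y)/n$. In $O(N^4)$ operations we can either find an exit, or verify that $\hat x=x+Zy$ is a Newton point for a strict local minimizer $x^*$ with $f(x^*)\le f(\hat x)$.*

*Proof* Write $g,H,\Delta,\eta$ for the values at $y$, and let $\|v\|=(v^THv)^{1/2}$. Compute an $H$-orthogonal basis $u_1,\dots,u_k$ with $\|u_r\|^2=\Delta/16$. Each basis vector $u$ satisfies $|g^Tu|\le\Delta/128$. We apply three tests to it.

(a) If $|T_y(u)|>\Delta/32$, choose the sign of $u$ so that $T_y(u)<0$. Along the ray in direction $u$, (6) gives

$$F(y+su)-F(y)\le\Delta(3s+12s^2-2s^3)/384\le\Delta/4,$$

and we reach an exit.

(b) Otherwise follow both segments $[y,y\pm u]$. Along them $F-F(y)\le17\Delta/384<\Delta/20$. If one of them meets the boundary of $P$, we have an exit.

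(c) Otherwise suppose that $H(y')$ is not positive definite at one of the points $y'=y\pm u$. Lemma 2 at $y'$ gives an exit or a point $y''\in P$ with

$$\Delta(y'')\ge\tfrac{35}{32}\cdot\tfrac{19}{20}\Delta>\Delta+\eta.$$

In the latter case Lemma 3, applied to $y$ and $y''$, gives an exit.

These tests take $O(N^4)$ operations. Suppose that none gives an exit. By (7), the Hessian is positive definite on the convex hull of the points $y\pm u_r$. This hull lies in $P$ and contains the ball $\|h-y\|\le\varrho$, where $\varrho^2=\Delta/(16n)$. Note that $\sqrt\eta\le\varrho/32$.

For $\|u\|=1$, the function $\chi(v)=u^TH(y+v)u$ is concave and nonnegative on $\|v\|\le\varrho$, with $\chi(0)=1$. Hence $\chi\le2$ there. On the half ball $\|v\|\le\varrho/2$, it follows that $\chi\ge1/2$ and that $\chi$ is Lipschitz with constant $4/\varrho$. So on the half ball $F$ is strongly convex with modulus $1/2$, its Hessian is $(4/\varrho)$-Lipschitz, and

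$$F(y+v)-F(y)\ge-\varrho\|v\|/32+\|v\|^2/4.$$

The minimizer $y^*$ of $F$ over the half ball therefore satisfies $\|y^*-y\|\le\varrho/8$, $g(y^*)=0$ and $H(y^*)\succ0$. By Lemma 1, $x^*=x+Zy^*$ is a strict local minimizer of $f$.

Let $E_l$ be the distance from the $l$th Newton iterate to $y^*$, and let $\delta_l=2^{-2^l}$. The usual estimate for Newton's method reads $E_{l+1}\le(4/\varrho)E_l^2$. Since $E_0\le\varrho/8$, all iterates stay in the half ball and

$$E_l\le2\delta_lE_0\le\delta_l\varrho/4.$$

For $i\notin I_x$, the affine function $h\mapsto t_i(x+Zh)$ has no zero on the full ball. Its Lipschitz constant is thus at most $|t_i(\hat x)|/\varrho$, and $|t_i(x^*)|\ge\frac78|t_i(\hat x)|$. This proves the first inequality in (4). For $i\in I_x$ both of its sides vanish.

Finally, strong convexity gives $E_0^2\le4(f(\hat x)-f(x^*))$. Put $v=\hat x^l-x^*$. From $H(y^*)\preceq2H$ and the formula for the Hessian,

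$$\|Av\|_2^2\le E_l^2+\frac{p(1-p)}2\sum_{i\notin I_x}\lambda_i|t_i(x^*)|^p\Big(\frac{d_i^Tv}{t_i(x^*)}\Big)^2\le16\delta_l^2\big(f(\hat x)-f(x^*)\big)+\delta_l^2f(x^*).$$

The right side is at most $16\delta_l^2f(\hat x)$. $\square$

### 3.3 The inner iteration

**Cell method**

Start from $y^0\in P$ with $F(y^0)<c$, and set $r=0$.

Step 1. If $F(y^r)<F(y^{r'})-\eta(y^{r'})$ for some $r'<r$, return the exit given by Lemma 3.

Step 2. If $\eta(y^r)\le2^{-14}\Delta(y^r)/n$, return the outcome of Lemma 4.

Step 3. Apply Lemma 2 at $y^r$. If it gives an exit, return it. Otherwise set $y^{r+1}=y^+$, increase $r$ and go to Step 1.

Step 1 needs only the earlier iterate with the largest value of $F-\eta$.

**Proposition 1** *Suppose that $F\ge c-K\Delta(y^0)$ on the connected component of $\{F<c\}$ containing $y^0$. Then the cell method stops after $O(\log(2nK))$ iterations and $O(N^3\log(2nK)+N^4)$ operations.*

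*Proof* By Lemma 2, all iterates lie in this component. Put $\Delta_r=\Delta(y^r)$ and

$$U_r=F(y^r)-\max\Big\{c-K\Delta_0,\ \max_{r'\le r}\big(F(y^{r'})-\eta(y^{r'})\big)\Big\}.$$

If iteration $r$ reaches Step 3, then $0\le U_r\le\eta(y^r)$. Suppose that iteration $r+1$ also reaches Step 3, and let $a=F(y^r)-F(y^{r+1})$. Then

$$\Delta_{r+1}=\Delta_r+a,\qquad 0\le U_{r+1}\le U_r-a,\qquad a\ge\tfrac3{32}\min\{\Delta_r,\eta(y^r)\}.$$

Since $\eta(y^r)\ge U_r$, we get $U_{r+1}/\Delta_{r+1}\le\frac{32}{35}U_r/\Delta_r$. Since the test in Step 2 failed, we also get

$$U_r/\Delta_r\ge a/\Delta_r\ge\tfrac3{32}\,2^{-14}/n.$$

As $U_0/\Delta_0\le K$, the bound on the iterations follows. Each iteration costs $O(N^3)$, apart from at most one use of Lemma 4. $\square$

**Remark 1** The absolute constants above have a structural reason. Suppose that $F(y)<c$ and that the line $y+su$ meets $\{F=c\}$ within $\mathrm{cl}\,P$ on both sides of $y$. By (6), the cubic Taylor polynomial of $c-F(y+su)$ has a root on each side of $0$, so all its roots are real. Thus $-\log(c-F)$ satisfies, at $y$ in direction $u$, the differential inequalities of a self-concordant barrier with parameter $3$ [14].

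## 4 Search over the scales

Proposition 1 holds with $K=c/\Delta(y^0)$, but this ratio has no bound in terms of the dimensions. We now construct a starting point for which $\log K=O(N\log(N/\kappa))$.

### 4.1 Heavy and light terms

Let $\psi(z)=|1+z|^p-1-pz$, $a_2=p(1-p)/2$ and $a_3=p(1-p)(2-p)/6$.

**Lemma 5** *The function $\psi$ has the following properties.*

*(i) For all $z$, $-1-pz\le\psi(z)\le2|z|$.*

*(ii) For $z\ge-1$, $\psi(z)\le-\kappa\min\{z^2,|z|\}$.*

*(iii) For $|z|\le1/2$, $\psi(z)=-a_2z^2+a_3z^3-\omega(z)$ with $\kappa z^4\le\omega(z)\le z^4$.*

*Proof* (i) The lower bound is clear. The upper bound follows from $|s^p-1|\le|s-1|$ for $s\ge0$.

(ii) On $(-1,1]$ we have $\psi''\le-p(1-p)/4$, which proves the claim for $|z|\le1$. For $z\ge1$, concavity gives $\psi(z)\le z\psi(1)$.

(iii) By Taylor's theorem,

$$\omega(z)=\tfrac1{24}p(1-p)(2-p)(3-p)(1+\xi)^{p-4}z^4$$

with $|\xi|\le1/2$. Now use $p(1-p)\le1/4$, $2\le(2-p)(3-p)\le6$ and $16/81\le(1+\xi)^{p-4}\le16$. $\square$

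Write $g=g(0)$ and $Q_0(h)=\|AZh\|_2^2$. Then

$$F(h)-c=g^Th+Q_0(h)+\sum_{i=1}^Mw_i\psi(z_i(h)). \tag{8}$$

Suppose that $Q_0(u)=0$ for some $u\ne0$. By (2), some $z_i(u)$ is nonzero. Choose the sign of $u$ so that $g^Tu\le0$. By (8) and Lemma 5(ii), the ray from $0$ in direction $u$ leads to an exit. In Lemmas 6–8 we therefore assume $Q_0\succ0$.

For $0\le j\le M$, call the terms $i\le j$ *heavy* and the others *light*. Put $w_0=+\infty$, $W_j=\sum_{i>j}w_i$, and

$$\begin{aligned}Q_j(h)&=Q_0(h)-a_2\sum_{i\le j}w_iz_i(h)^2,& C_j(h)&=a_3\sum_{i\le j}w_iz_i(h)^3,\\ S_j(h)&=\sum_{i\le j}w_iz_i(h)^4,& L_j(h)&=\sum_{i>j}w_i|z_i(h)|.\end{aligned}$$

If $S_j(h)\le w_j/16$, then $|z_i(h)|\le1/2$ for every heavy term, and

$$F(h)-c=g^Th+Q_j(h)+C_j(h)-\sum_{i\le j}w_i\omega(z_i(h))+\sum_{i>j}w_i\psi(z_i(h)). \tag{9}$$

We measure everything in (9) except $Q_j$ by

$$\nu_j(h)=\max\Big\{|g^Th|,\ |C_j(h)|,\ S_j(h),\ \frac{64}\kappa L_j(h)\Big\},$$

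and we fix the constants

$$\theta=\Big(\frac\kappa{16}\Big)^3,\qquad\rho=\Big(\frac\theta{64n}\Big)^3,\qquad\gamma=\frac{\theta^2\rho}{64}.$$

The next lemma says that whenever $\nu_j$ dominates $Q_j$ in some direction, we can exit or decrease $F$ by a comparable amount.

**Lemma 6** *Let $0<\beta\le w_j/16$ and $W_j\le\theta\beta$. Suppose that $Q_j(u)\le\theta\beta$ and $\nu_j(u)\ge\beta$. In $O(N^2)$ operations we can find an exit or a point $y$ with*

$$F(y)\le c-\theta\beta,\qquad Q_j(y)\le\theta\beta,\qquad S_j(y)\le\beta.$$

*Proof* Shrink $u$ so that $\nu_j(u)=\beta$. This needs only square and cube roots. Every point $su$ with $|s|\le1$ then satisfies (9) and the last two inequalities.

*Case 1: one of $|g^Tu|$, $|C_j(u)|$, $S_j(u)$ equals $\beta$.* Write $a=g^Tu$, $C=C_j(u)$ and $S=S_j(u)$. By Lemma 5(i), the light terms contribute at most $2L_j(u)\le\kappa\beta/32$ to (9), whether or not a hyperplane is crossed. So for $s\in\{\pm1,\pm\frac12\}$,

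$$F(su)-c\le sa+s^3C-\kappa S/16+\theta\beta+\kappa\beta/32.$$

Put $X=a+C$ and $Y=a/2+C/8$. Then $a=(8Y-X)/3$ and $C=4(X-2Y)/3$. Hence $\max\{|X|,|Y|\}\ge\frac14\max\{|a|,|C|\}$. The best of the four points, which we call $y$, satisfies

$$F(y)-c\le-\kappa\beta/16+\theta\beta+\kappa\beta/32\le-\theta\beta.$$

*Case 2: $L_j(u)=\kappa\beta/64$.* Let $v=\pm(\kappa/16)u$, with the sign chosen so that $g^Tv\le0$. Then $|C_j(v)|\le\theta\beta$ and $\kappa L_j(v)=4\theta\beta$. Follow $[0,v]$ from the cell containing $0$. Along the way, Lemma 5(ii) gives $\psi(sz_i(v))\le-\kappa s^2(|z_i(v)|-1)$. By (9),

$$F(sv)-c\le s^2\big(Q_j(v)+|C_j(v)|-\kappa L_j(v)+\kappa W_j\big)\le-s^2\theta\beta.$$

We reach an exit or $y=v$. $\square$

When $Q_j\succ0$, define

$$g_j^Th=g^Th-p\sum_{i>j}w_iz_i(h),\qquad G_j=\max\{(g_j^Th)^2\mid Q_j(h)\le1\}.$$

Note that $|g_j^Tu|\le2\nu_j(u)$. Let $u$ maximize $g_j^Tu$ subject to $Q_j(u)=\theta\beta$, which takes one linear solve. Then $g_j^Tu=(\theta\beta G_j)^{1/2}$, so

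$$0<\beta\le\theta G_j/4\quad\Longrightarrow\quad Q_j(u)=\theta\beta\ \text{ and }\ \nu_j(u)\ge\beta. \tag{10}$$

### 4.2 Stable and unstable cuts

**Definition 2** An index $j\in\{0,\dots,M\}$ is a *cut* if $W_j\le\gamma w_j$. In particular, $0$ and $M$ are cuts. The cut $0$ is *stable*. A cut $j\ge1$ is *stable* if the following conditions hold with $\beta_j=w_j/16$.

1. $Q_j\succ0$.
2. Let $u_1,\dots,u_k$ be the $Q_j$-orthogonal basis given by Cholesky factorization, scaled so that $Q_j(u_r)=\theta\beta_j/9$. Then $\nu_j(\pm u\pm u'\pm u'')<\beta_j$ for all signs and all basis vectors $u,u',u''$, repetitions allowed.
3. $G_j\le\rho w_j/16$.

Once the numbers $z_i(u_r)$ and $g^Tu_r$ are known, each of the $O(k^3)$ tests in condition 2 costs $O(N)$ operations. So stability is decided in $O(N^4)$ operations.

**Lemma 7** *For an unstable cut $j$, we can find in $O(N^4)$ operations an exit or a point $y$ with*

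$$F(y)\le c-\gamma w_j,\qquad Q_j(y)\le w_j/2,\qquad |z_i(y)|\le1/2\quad(i\le j).$$

*Proof* It suffices to apply Lemma 6 with some $\beta\in[\gamma w_j/\theta,\ \beta_j]$. For such $\beta$, the hypothesis $W_j\le\theta\beta$ holds because $j$ is a cut.

If condition 1 fails, take $u\ne0$ with $Q_j(u)\le0$. Since $Q_0(u)>0$, we have $S_j(u)>0$. Scale $u$ so that $\nu_j(u)=\beta_j$, and use $\beta=\beta_j$.

If condition 2 fails, the offending vector has $Q_j\le\theta\beta_j$ by the triangle inequality. Again use $\beta=\beta_j$.

If condition 3 fails, then $\beta=\gamma w_j/\theta=\theta\rho w_j/64$ is less than $\theta G_j/4$, and (10) supplies $u$. $\square$

**Lemma 8** *For a stable cut $j$,*

$$F(h)-c\ge\tfrac14Q_j(h)-G_j-W_j\qquad\text{whenever }Q_j(h)\le\rho w_j. \tag{11}$$

*Consequently, if $F(y)<c$ and $Q_j(y)<\rho w_j$, then $F\ge c-G_j-W_j$ on the connected component of $\{F<c\}$ containing $y$.*

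*Proof* We first show that (9) applies to $h$ and that

$$|C_j(h)|+S_j(h)\le\tfrac12Q_j(h). \tag{12}$$

This is trivial for $j=0$. For $j\ge1$, write $h=\sum_r\xi_ru_r$ and $\tau=\sum_r|\xi_r|$. By the Cauchy–Schwarz inequality,

$$\tau^2\le\frac{9nQ_j(h)}{\theta\beta_j}\le\frac{144n\rho}\theta\le\Big(\frac\theta{36n}\Big)^2.$$

Condition 2 covers $u_r=u_r+u_r-u_r$, and $S_j^{1/4}$ is a seminorm. Hence $S_j(h)\le\tau^4\beta_j$, and (9) applies. The symmetric trilinear form of $C_j$ is

$$C_j(u,u',u'')=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,C_j(\sigma_1u+\sigma_2u'+\sigma_3u'').$$

By condition 2, its absolute value on basis vectors is at most $\beta_j$. Hence $|C_j(h)|\le\tau^3\beta_j$. Therefore

$$|C_j(h)|+S_j(h)\le2\tau^3\beta_j\le18n\tau Q_j(h)/\theta\le\tfrac12Q_j(h),$$

which is (12).

Now use (9), (12), the lower bound in Lemma 5(i) and $\omega(z)\le z^4$. They give

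$$F(h)-c\ge g_j^Th+\tfrac12Q_j(h)-W_j.$$

Since $|g_j^Th|\le(G_jQ_j(h))^{1/2}\le G_j+Q_j(h)/4$, we obtain (11).

For $j=0$, inequality (11) holds on all of $R^k$. For $j\ge1$, on the surface $Q_j=\rho w_j$ it gives

$$F-c\ge(\rho/4-\rho/16-\gamma)w_j>0.$$

The component containing $y$ therefore lies inside this surface, where (11) holds. $\square$

### 4.3 The search step

A stable cut bounds the available decrease from above. The unstable cut that follows it supplies a decrease of comparable size.

**Proposition 2** *In $O(N^4\log N)$ operations we can do one of the following:*

*(i) find an exit;*

*(ii) verify that $g(0)=0$ and $H(0)\succ0$;*

*(iii) find a point $y$ in some cell, with $F(y)<c$, such that*

$$F\ge c-(2/\gamma)^{M+2}\Delta(y)$$

*on the connected component of $\{F<c\}$ containing $y$.*

*Proof* If $Q_0$ is singular, section 4.1 gives an exit. Otherwise, set $j=M$ if the cut $M$ is stable. If it is not, bisection on the list of cuts finds consecutive cuts $j<j'$ with $j$ stable and $j'$ unstable. This takes $O(\log N)$ stability tests.

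In the cases below, we are in outcome (i) if a lemma returns an exit, or returns a point $y$ on a hyperplane $z_i=-1$. So assume that neither happens.

*Case 1: $\theta^2G_j>4W_j$.* Put $\beta=\theta G_j/4$. Then $W_j\le\theta\beta$, and $\beta\le w_j/16$ by stability. By (10) and Lemma 6, we obtain $y$ with

$$\Delta(y)\ge\theta^2G_j/4,\qquad Q_j(y)\le G_j<\rho w_j.$$

Lemma 8 applies, and

$$G_j+W_j\le2G_j\le8\theta^{-2}\Delta(y)\le\Delta(y)/\gamma.$$

This gives (iii).

*Case 2: $\theta^2G_j\le4W_j$ and $j=M$.* Here $W_M=0$, so $G_M=0$ and $g=g_M=0$. Also $h^TH(0)h=2Q_M(h)>0$ for $h\ne0$. This gives (ii).

*Case 3: $\theta^2G_j\le4W_j$ and $j<M$.* Lemma 7 for the cut $j'$ gives $y$ with $\Delta(y)\ge\gamma w_{j'}$ and

$$Q_j(y)=Q_{j'}(y)+a_2\sum_{j<i\le j'}w_iz_i(y)^2\le\frac{w_{j'}}2+\frac{W_j}{32}\le W_j<\rho w_j.$$

So Lemma 8 applies for the cut $j$. An index $i$ with $j<i<j'$ is not a cut, and hence $W_{i-1}=w_i+W_i\le(2/\gamma)W_i$. Also $W_{j'-1}\le2w_{j'}$. Thus $W_j\le(2/\gamma)^Mw_{j'}$, and

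$$G_j+W_j\le5\theta^{-2}W_j\le\gamma^{-1}(2/\gamma)^Mw_{j'}\le(2/\gamma)^{M+2}\Delta(y).$$

This gives (iii). $\square$

## 5 The algorithm and its complexity

**Local minimization algorithm**

Step 1. Compute $A^TA$, $A^Tb$ and $b^Tb$. Set $x=x^0$.

Step 2. If $V_x=\{0\}$, return $\hat x=x$. Otherwise form $F$ and apply Proposition 2. In outcome (i), go to Step 4. In outcome (ii), return $\hat x=x$.

Step 3. Run the cell method from the point $y$ of outcome (iii). If it verifies a Newton point $\hat x$, return it.

Step 4. An exit $h$ has been found. Replace $x$ by $x+Zh$ and go to Step 2.

**Theorem 1** *Let $0<p<1$, and let the data of (1) satisfy (2). For every $x^0\in R^n$, the algorithm stops after*

$$O\big(m_1n^2+N^5\log(N/\kappa)\big)$$

*real-number operations, where the implied constant is absolute. Its output $\hat x$ is a Newton point for a strict local minimizer $x^*$ of $f$, and*

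$$f(x^*)\le f(\hat x)\le f(x^0),\qquad I_{x^*}\supseteq I_{x^0}.$$

*Moreover, $f(\hat x)<f(x^0)$ unless $x^0=\hat x=x^*$.*

*Proof* By (5), Step 4 is executed at most $n$ times. Each execution decreases $f$ and enlarges $I_x$.

If the algorithm returns in Step 2, then $x$ is a strict local minimizer by Lemma 1. Newton's method is constant there, so we take $x^*=\hat x$. If it returns in Step 3, then Lemma 4 supplies $x^*$, with $I_{x^*}=I_x$ and $f(x^*)\le f(\hat x)<f(x)$. This proves the assertions about the output.

Step 1 costs $O(m_1n^2)$ operations, and each execution of Step 2 costs $O(N^4\log N)$. In Step 3, Proposition 1 applies with $K=(2/\gamma)^{M+2}$. Since $\log(2/\gamma)=O(\log(N/\kappa))$, this step costs $O(N^4\log(N/\kappa))$. Summing over at most $n+1$ passes gives the bound. $\square$

**Corollary 1** *Consider (3) with arbitrary $A$, $b$, $\lambda>0$ and $0<p<1$. Let $x^0$ have $s\ge1$ nonzero entries. In $O(n+m_1s^2+s^5\log(s/\kappa))$ real-number operations we can determine the exact support and signs of a strict local minimizer $x^*$ with $f(x^*)\le f(x^0)$. For $0<\delta\le1/4$, another $O(s^3\log\log(1/\delta))$ operations give $\tilde x$ with*

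$$|\tilde x_i-x_i^*|\le\delta|x_i^*|,\qquad i=1,\dots,n.$$

*Proof* The algorithm never changes a zero entry, so we may run it on the $s$ columns in the support of $x^0$. By Lemma 1, the resulting $x^*$ is a strict local minimizer in $R^n$. Now take $l=\lceil\log_2\log_2(1/\delta)\rceil$ in (4). $\square$

**Remark 2** Theorem 1 gives a finishing procedure for the smoothing methods of [7] applied to (1). Such a method may be stopped at any iterate and any value of the smoothing parameter. That iterate can then be converted into a Newton point for a strict local minimizer that is at least as good, within a cost known in advance. Linear equality constraints are also covered when $x^0$ is feasible, since parametrizing the feasible set preserves (1) and (2).

**Remark 3** The theorem does not cover inequality constraints, because Case 1 of Lemma 6 may change the signs of light terms. It does not cover $p=1$, where $\kappa=0$ and Lemma 1 fails. In that case (1) contains least absolute deviations, and the question belongs with Smale's ninth problem on linear programming [15]. We have not tried to optimize the constants or the exponent $5$, and we have not analyzed rounding errors.
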